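\documentclass[12pt,notitlepage,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pv}{p.v.}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[True skewness of sums]{A Sharp Threshold for True Skewness of Sums of\\ Strongly Skewed Log-Concave Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution is truly positively skewed if its Fr\'echet $p$-mean is strictly increasing in $p\ge1$. Kovchegov, Negr\'on, Pertel and Wang observed that this property can be lost under independent summation. We determine the range of $p$ in which it survives for log-concave summands that are strongly right-skewed, meaning that their quantile midpoints move to the right toward the tails. Unless all summands are symmetric, the $p$-mean of such a sum is strictly increasing for $p\ge3/2$, and $3/2$ cannot be lowered. If in addition no summand carries more than a universal fraction of the variance, the sum is truly positively skewed. For arbitrary nonincreasing densities, we obtain the same sharp threshold for two summands and monotonicity for $p\ge3$ for any number of summands, wherever the $p$-means exist. We also show that increasing convex maps preserve the inequality $\nu_p\le\nu_{p'}$ between $p$-means of orders $1<p<p'$, whenever these exist.
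\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{S:Intro}

\noindent The oldest measures of skewness are due to Pearson. His \emph{moment coefficient} has the sign of the third central moment, and his \emph{second coefficient} has the sign of the mean minus the median. The two signs can disagree. Kovchegov \cite{K} proposed to reconcile them by placing the median and the mean in a continuous family of centers and asking that the whole family be ordered.

\begin{definition}[Kovchegov \cite{K}, 2022]
Let $\D_X:=\{p\ge1:E|X|^{p-1}<\infty\}$. For $p\in\D_X$ with $p>1$, the \textbf{$p$-mean} $\nu_p=\nu_p^X$ is the unique solution of
\[
E[(X-\nu_p)_+^{p-1}]=E[(\nu_p-X)_+^{p-1}],
\]
and $\nu_1$ is the median, when it is unique. We call $X$ \textbf{truly positively skewed} if $\D_X$ has non-empty interior and $p\mapsto\nu_p$ is strictly increasing on $\D_X$.
\end{definition}

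\noindent When $E|X|^p<\infty$, the $p$-mean minimizes $a\mapsto E|X-a|^p$. Thus $\nu_2$ is the mean, and the third central moment has the sign of $\nu_4-\nu_2$. A stronger variant of the definition, used in \cite{KNPW}, also requires the mode to lie below the median. We use the definition above and make no claims about the mode.

Third central moments add under independent summation. For true skewness there is no such rule. It is a family of inequalities between implicitly defined quantities, and the density of a sum is rarely explicit. This paper addresses the question, raised by Kovchegov, Negr\'on, Pertel and Wang \cite[Section 4]{KNPW}, of what remains of true skewness after summation.

Our main result concerns log-concave summands that are strongly right-skewed in the classical sense of Definition \ref{strong}. For such summands, not all symmetric, the answer has two parts.
\begin{itemize}
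\item The $p$-mean of the sum is strictly increasing on $[3/2,\infty)$, whatever the number, shapes and scales of the summands (Theorem \ref{main}). Between any two exponents in $[1,3/2]$ it can decrease (Proposition \ref{sharp}).
\item A decrease requires a summand that carries more than a universal fraction of the variance. If there is none, the sum is truly positively skewed, however slight its asymmetry (Theorem \ref{many}).
\end{itemize}
The same method treats convex transformations and a class of products (Section \ref{Ss:convex}). We also obtain results for monotone densities that need not be log-concave (Section \ref{Ss:monotone}).

\subsection{Existing results on true skewness and sums}

True skewness was established for gamma, log-normal, Pareto and right-skewed beta laws in \cite{K}. The L\'evy, chi-squared, Weibull and skew-normal families were treated in \cite{KNPW}. These proofs count the crossings of an explicit density with its reflection about $\nu_p$.

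Regarding operations on random variables, \cite{KNPW} shows that an increasing convex function of a variable with decreasing density is truly positively skewed. It also gives a numerical example of two i.i.d.\ variables with a nonincreasing step density whose sum has a decreasing $p$-mean at $p=1$. Its authors point to monotone densities, in particular decreasing linear ones, and to products as directions for further study.

Several older ideas enter our work. Ibragimov \cite{Ibragimov} showed that the log-concave densities are exactly those that preserve unimodality under convolution, which makes them the natural class of summands here. Van Zwet \cite{vanZwet} compared skewness through convex transformations and proved that they increase the standardized odd central moments. Oja \cite{Oja} and MacGillivray \cite{MacGillivray} developed this theory by counting crossings of distribution functions, in the spirit of Karlin and Novikoff \cite{KN}. We replace summands one at a time, as in Lindeberg's method, and combine matched expectations with sign changes. For the latter technique in sharp moment inequalities, see Eskenazis, Nayar and Tkocz \cite{ENT}. Finally, Hall \cite{Hall} described the median of a sum as the number of summands tends to infinity. Theorem \ref{many} differs from such asymptotic results in that its hypothesis is uniform over the laws of the summands.

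\section{Results}

Throughout, $q:=p-1$, and
\[
h(x)=h_q(x):=\sgn(x)|x|^q,\qquad \ell(x)=\ell_q(x):=h_q(x)\log|x|.
\]
The $p$-mean is the root of the strictly decreasing function $a\mapsto Eh_q(X-a)$. A random variable is \emph{log-concave} if it has a log-concave density, and \emph{symmetric} means symmetric about some point. A function on an interval is \emph{quasi-convex} if it is first nonincreasing and then nondecreasing, where either part may be absent. We write $Q_X$ for the quantile function of $X$, and $N$ for a standard normal variable independent of everything else.

\subsection{Strong skewness and properties of $p$-means}\label{Ss:basic}

\begin{definition}[Doksum \cite{Doksum}, 1975]\label{strong}
Let $X$ have a density $f$ that is positive on an interval and zero elsewhere. We call $X$ \textbf{strongly right-skewed} if $u\mapsto Q_X(u)+Q_X(1-u)$ is nonincreasing on $(0,1/2]$.
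\end{definition}

\noindent In terms of $I:=f\circ Q_X$, the condition for a log-concave density reads
\begin{equation}\label{Icond}
I(u)\ge I(1-u),\qquad 0<u\le1/2.
\end{equation}
That is, the hazard rate at each upper quantile is at most the reversed hazard rate at the matching lower quantile. Symmetric laws are included.

\begin{proposition}\label{examples}
The following log-concave laws are strongly right-skewed:
\begin{enumerate}[label=(\alph*)]
\item those with a nonincreasing density, such as the decreasing linear densities;
\item those with support unbounded above and $f'/f$ convex on the support, such as the gamma laws of shape at least $1$, the Gumbel law, and the skew-normal laws with nonnegative shape parameter;
\item the Weibull laws of shape $1\le k\le1/(1-\log2)$;
\item the beta laws with parameters $1\le a\le b$.
\end{enumerate}
\end{proposition}

\noindent The next lemma collects elementary facts. The formula in (b) is from \cite{K}.

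\begin{lemma}\label{basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The map $p\mapsto\nu_p$ is continuous on $\D_X\cap(1,\infty)$, and also at $1$ if $X$ has a density and a unique median. If $p>1$, $X_j\to X$ a.s.\ and $E\sup_j|X_j|^{p-1}<\infty$, then $\nu_p^{X_j}\to\nu_p^X$.
\item If $X$ has a density bounded by $Ce^{-|x|/C}$ for some $C$, then for $p>1$,
\[
\frac{d\nu_p}{dp}=\frac{E\ell_q(X-\nu_p)}{qE|X-\nu_p|^{q-1}}.
\]
\item If $X$ is not symmetric and $\nu_p$ is nondecreasing on an interval, then it is strictly increasing there.
\item A sum of independent strongly right-skewed variables with finite third moments is symmetric only if every summand is symmetric.
\end{enumerate}
\end{lemma}

\subsection{Sums of log-concave random variables}\label{Ss:main}

\begin{theorem}\label{main}
Let $X_1,\dots,X_n$ be independent, log-concave and strongly right-skewed, and not all symmetric. Then the $p$-mean of $X_1+\dots+X_n$ is strictly increasing on $[3/2,\infty)$.
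\end{theorem}

\noindent The threshold is already attained by two summands with nonincreasing densities.

\begin{proposition}\label{sharp}
Let $U$ be uniform on $[-1,1]$, and let $Y$ be an independent centered variable with a decreasing linear density. For each $p\ge1$, as $\epsilon\downarrow0$,
\[
\nu_p^{U+\epsilon Y}=\frac{(p-1)(p-2)}6\,\epsilon^3EY^3+O(\epsilon^5).
\]
Hence, if $1\le p<p'\le3/2$, then $\nu_p^{U+\epsilon Y}>\nu_{p'}^{U+\epsilon Y}$ for all small $\epsilon>0$.
\end{proposition}

\begin{remark}
Unimodality cannot replace log-concavity in Theorem \ref{main}. Replace $U$ by a bounded, centered, symmetric unimodal variable $S$. Expanding the third and fifth powers gives $\nu_4\sim\epsilon^3EY^3/(3ES^2)$ and $\nu_6\sim2\epsilon^3EY^3\,ES^2/ES^4$. If $S$ has kurtosis above $6$, then $\nu_6<\nu_4$ for small $\epsilon$.
\end{remark}

\noindent The exponent $3/2$ enters the proof at a single point. For log-concave $W$ and $q>0$, define
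\begin{equation}\label{HKc}
H(x):=Eh_q(W+x),\qquad K(x):=E\ell_q(W+x),\qquad c(x):=\frac{K'(x)}{H'(x)}.
\end{equation}
Explicitly,
\[
c(x)=\frac1q+\frac{E\big[|W+x|^{q-1}\log|W+x|\big]}{E|W+x|^{q-1}}.
\]
The density of $W$ is bounded and decays exponentially. Therefore $c$ is continuous, and $c(x)=\log|x|+1/q+o(1)$ as $|x|\to\infty$.

\begin{proposition}\label{key}
Let $W=W_0+\delta N$, where $\delta>0$ and $W_0$ is log-concave or constant. If $q\ge1/2$, then $c$ is quasi-convex.
\end{proposition}

\subsection{Sums with no dominant summand}\label{Ss:many}

In Proposition \ref{sharp}, one summand carries almost all of the variance. Some such imbalance is necessary for true skewness to fail.

\begin{theorem}\label{many}
There is a universal constant $\varepsilon_0>0$ with the following property. If $X_1,\dots,X_n$ are as in Theorem \ref{main} and
\begin{equation}\label{balanced}
\max_i\Var X_i\le\varepsilon_0\sum_{i=1}^n\Var X_i,
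\end{equation}
then $X_1+\dots+X_n$ is truly positively skewed.
\end{theorem}

\noindent In particular, there is a single integer $n_0$ such that, for every asymmetric, log-concave, strongly right-skewed law, all sums of $n\ge n_0$ independent copies are truly positively skewed. No lower bound on the third moment is needed.

\subsection{Convex transformations and products}\label{Ss:convex}

The next theorem shows that monotonicity of $p$-means is consistent with van Zwet's ordering. It makes no assumption on the shape of the law of $X$. The case $(p,p')=(2,4)$ follows from \cite{vanZwet}.

\begin{theorem}\label{convex}
Let $X$ take values in an open interval on which $\phi$ is convex and strictly increasing. Let $P$ be an interval contained in $(1,\infty)\cap\D_X\cap\D_{\phi(X)}$. For $p<p'$ in $P$,
\[
\nu_p^X\le\nu_{p'}^X\quad\Longrightarrow\quad\nu_p^{\phi(X)}\le\nu_{p'}^{\phi(X)}.
\]
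If $\nu^X_p$ is strictly increasing on $P$, then so is $\nu^{\phi(X)}_p$.
\end{theorem}

\begin{corollary}\label{products}
Let $Y_1,\dots,Y_n$ be independent positive variables whose logarithms are log-concave and strongly right-skewed, and let $Y=Y_1\cdots Y_n$. Then $\nu_p^Y$ is strictly increasing on $[3/2,\infty)\cap\D_Y$. If the logarithms satisfy \eqref{balanced}, then $Y$ is truly positively skewed.
\end{corollary}

\noindent The factors may be any combination of log-normal, log-logistic, Pareto, Fr\'echet and inverse gamma variables. Their logarithms are symmetric or are covered by Proposition \ref{examples}.

\subsection{Sums of random variables with monotone densities}\label{Ss:monotone}

Here we drop log-concavity. The summands may have heavy tails, and their sum need not be unimodal.

\begin{theorem}\label{monotone}
Let $X=Y_1+\dots+Y_n$, where the $Y_i$ are independent, each has a density that is nonincreasing on its interval of support, and not all are uniform.
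\begin{enumerate}[label=(\alph*)]
\item If $n=2$, then $\nu_p^X$ is strictly increasing on $[3/2,\infty)\cap\D_X$.
\item For every $n$, $\nu_p^X$ is strictly increasing on $[3,\infty)\cap\D_X$.
\end{enumerate}
\end{theorem}

\noindent Part (a) is sharp by Proposition \ref{sharp}. It shows that the failure found in \cite{KNPW} is confined to $p<3/2$, for that example and for every other pair of nonincreasing densities.

\section{Proofs}

We use the following standard facts about a log-concave variable $X$ with density $f$.
\begin{enumerate}[label=(L\arabic*)]
\item Independent sums of log-concave variables are log-concave. The integral of a log-concave function over $(-\infty,x)$ or $(x,\infty)$, when finite, is log-concave in $x$. See \cite{SW}.
\item The function $I=f\circ Q_X$ is positive and concave on $(0,1)$, and $Q_X'=1/I$. Conversely, for every positive concave $I$ on $(0,1)$, each primitive of $1/I$ is the quantile function of a log-concave law \cite[Proposition A.1]{Bobkov96}.
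\item We have $1/12\le I(1/2)^2\Var X\le1/2$ \cite[Proposition 4.1]{Bobkov99}.
\item If $EX=0$ and $\Var X=1$, then $f\le1$ and $f(0)\ge1/8$ \cite[Lemma 5.5]{LV}. Consequently $f(x)\le Ce^{-|x|/C}$ with a universal $C$.
\end{enumerate}
We also use the following observation repeatedly. If $w\le0$ on $(0,t_0)$, $w\ge0$ on $(t_0,\infty)$, and $\rho$ is nondecreasing, then
\begin{equation}\label{cross}
\int_0^\infty\rho w\ge\rho(t_0)\int_0^\infty w.
\end{equation}
The inequality is strict if $\rho$ is strictly increasing and $w$ is not zero almost everywhere.

\subsection{Proofs of results for Section \ref{Ss:basic}}

\begin{proof}[Proof of Proposition \ref{examples}]
In case (a), $I$ is nonincreasing, so \eqref{Icond} holds.

In case (b), $I(1-)=0$. If \eqref{Icond} failed, then $I(u)-I(1-u)$ would attain a negative minimum at some $u\in(0,1/2)$. Put $s=f'/f$, $y=Q_X(u)$ and $x=Q_X(1-u)$. Since $I'=s\circ Q_X$, we would have $s(y)+s(x)=0$. Convexity then gives $\log f(x)-\log f(y)=\int_y^xs\le0$, a contradiction. Convexity of $s$ is immediate for the gamma and Gumbel laws. For the skew-normal laws it is the inequality $(\log\Phi)'''>0$, verified in the treatment of that family in \cite{KNPW}.

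In case (c), $I(u)=k(1-u)(-\log(1-u))^\beta$ with $\beta=1-1/k\in[0,\log2]$. Therefore
\[
u(1-u)\frac d{du}\log\frac{I(u)}{I(1-u)}=\beta\int_0^1\big(u^t+(1-u)^t\big)\,dt-1\le\frac\beta{\log2}-1\le0.
\]
The ratio equals $1$ at $u=1/2$, so \eqref{Icond} follows.

In case (d), Arab, Oliveira and Wiklund \cite[Section 4.2]{AOW} show that $X$ is distributed as an increasing convex function of $-X$. This means that $I(u)/I(1-u)$ is nonincreasing, and we conclude as in (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{basic}]
Part (a) follows by applying dominated convergence to $Eh_q(X-a)$ at points $a$ on either side of its root. Part (b) is the implicit function theorem, since $\partial_qh_q=\ell_q$.

For (c), suppose $\nu_p=a$ on a nondegenerate interval. Then the law of $\log|X-a|$ restricted to $\{X>a\}$ and its law restricted to $\{X<a\}$ have the same two-sided Laplace transform on an interval. They coincide, so $X$ is symmetric about $a$.

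For (d), it suffices to show that $EY^3>0$ if $Y$ is centered, strongly right-skewed and not symmetric. On $(0,1/2]$, write $Q_Y(1-u)=m(u)+r(u)$ and $Q_Y(u)=m(u)-r(u)$. The function $m$ is continuous, nonincreasing and not identically zero, and its integral vanishes. Choose $u_1$ with $m(u_1)=0$. Then
\[
EY^3=2\int_0^{1/2}m\,\big(m^2+3r^2-3r(u_1)^2\big)\,du.
\]
For $u<u_1$, we have $m\ge0$ and $r>r(u_1)$, so the bracket is positive. For $u>u_1$, we have $m\le0$ and $|m|+r=-Q_Y(u)<r(u_1)$, so the bracket is negative. Hence $EY^3>0$.
\end{proof}

\subsection{Proofs of results for Section \ref{Ss:main}}

\begin{proof}[Proof of Proposition \ref{key}]
The density $f=e^{-V}$ of $W$ is positive and real-analytic, and all its derivatives decay exponentially. The function $V'$ is nondecreasing, analytic and nonconstant, hence strictly increasing.

It suffices to show that $c''(x)>0$ whenever $c'(x)=0$. Let $x$ be such a point and put $\gamma=c(x)$. We have
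\begin{equation}\label{scaling}
\ell(t)-\gamma h(t)=e^{q\gamma}\ell(e^{-\gamma}t).
\end{equation}
After replacing $W$ by $e^{-\gamma}(W+x)$, we may therefore assume that $x=0$ and $\gamma=0$. Since $c(y)H'(y)=\int\ell'(t)f(t-y)\,dt$, we must prove that
\begin{equation}\label{goal}
\int_\R\ell'f=\int_\R\ell'f'=0\quad\Longrightarrow\quad\int_\R\ell'f''>0.
\end{equation}
The functions $\ell$ and $\ell''$ are odd, $\ell'$ is even, and for $t>0$,
\[
\ell'(t)=t^{q-1}(1+q\log t),\qquad\ell''(t)=t^{q-2}\big(2q-1+q(q-1)\log t\big).
\]
For $t\ge0$, put $f_\pm(t)=f(\pm t)$ and $T_\pm(t)=\int_t^\infty f_\pm$. By (L1), the ratios $f_\pm/T_\pm$ are nondecreasing.

\textbf{Case 1:} $q>1$. Here $\ell'(0)=0$, and $\ell''$ is locally integrable. On $(0,\infty)$ it changes sign once, from negative to positive, at some $t_0$. Put $M_\pm=\int_0^\infty\ell''f_\pm$. Integration by parts in the second hypothesis of \eqref{goal} gives $M_+=M_-=:M$. By the first hypothesis, at least one of the two numbers
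\[
\int_0^\infty\ell'f_\pm=\int_0^\infty\ell''T_\pm
\]
is nonnegative. Applying \eqref{cross} for that sign, with $w=\ell''T_\pm$ and $\rho=f_\pm/T_\pm$, gives $M\ge0$. Two more applications of \eqref{cross} give
\[
\int_\R\ell'f''=\int_0^\infty V'(t)\,\ell''f_+\,dt+\int_0^\infty\big(-V'(-t)\big)\ell''f_-\,dt>\big(V'(t_0)-V'(-t_0)\big)M\ge0.
\]

\textbf{Case 2:} $1/2\le q\le1$. The statement \eqref{goal} is invariant under reflection, so we may assume that $\theta:=V'(0)\ge0$. We proceed in three steps.

\emph{Step 1: a lower bound for $\int\ell f$.} On $[0,\infty)$, the function $\ell$ decreases until $t_1=e^{-1/q}$ and then increases. Its minimum is $-\mu$, where $\mu=1/(eq)$. Since $f_+$ is decreasing,
\[
\int_0^\infty\ell'f_+=\int_0^\infty\ell\cdot(-f_+')\ge-\mu f(0).
\]
The first hypothesis of \eqref{goal} now gives $\int_0^\infty\ell'f_-\le\mu f(0)$. Apply \eqref{cross} with $w=\ell'f_-$ and $\rho=-T_-/f_-$ to obtain
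\[
\int_0^\infty\ell f_-=\int_0^\infty\ell'T_-\le\frac{T_-(t_1)}{f_-(t_1)}\,\mu f(0)\le\mu T_-(0).
\]
Also $\int_0^\infty\ell f_+\ge-\mu T_+(0)$. Subtracting,
\begin{equation}\label{lf}
\int_\R\ell f\ge-\mu.
\end{equation}

\emph{Step 2: a combination with one sign change.} Let $\lambda=q(1-q)$ and $\beta=\lambda\mu=(1-q)/e$, and define
\[
k:=\ell''+\lambda\ell+\beta(1-\ell').
\]
We claim that $tk(t)\ge0$ for all $t\ne0$. By parity, this amounts to $\beta|1-\ell'|\le\ell''+\lambda\ell$ on $(0,\infty)$. Put $t=e^s$ and multiply by $t^{1-q}$. The claim becomes
\begin{equation}\label{elementary}
\beta\,\big|e^{(1-q)s}-1-(1-q)s-(2q-1)s\big|\le2\lambda s\sinh s+(2q-1)e^{-s}.
\end{equation}
Note that $\beta\le\lambda$, $\beta\le1/e$ and $0\le2q-1\le1$. This is where $q\ge1/2$ is used. From $0\le e^v-1-v\le2(\cosh v-1)\le v\sinh v$ we get
\[
0\le\beta\big(e^{(1-q)s}-1-(1-q)s\big)\le\lambda s\sinh s.
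\]
The remaining term $\beta(2q-1)|s|$ is at most $\lambda s\sinh s$ if $|s|\ge1$, and at most $(2q-1)e^{-s}$ if $|s|\le1$. This proves \eqref{elementary}.

\emph{Step 3: conclusion.} For $g=f$ and $g=f'$ we have $\pv\int\ell''g=-\int\ell'g'$, because the boundary term $\ell'(\epsilon)(g(\epsilon)-g(-\epsilon))$ tends to zero. The hypotheses of \eqref{goal}, together with \eqref{lf}, therefore give
\[
\pv\int_\R kf=\lambda\int_\R\ell f+\beta\ge0,\qquad\pv\int_\R kV'f=-\pv\int_\R kf'=\int_\R\ell'f''.
\]
Consequently
\[
\int_\R\ell'f''=\int_\R k\,(V'-\theta)f+\theta\,\pv\int_\R kf.
\]
The first integral on the right converges absolutely. It is strictly positive, since $V'(t)-\theta$ has the sign of $t$, $tk(t)\ge0$, and $k$ is not identically zero. This proves \eqref{goal}.
\end{proof}

The next lemma converts quasi-convexity into an inequality between expectations. We state it for general $H$ and $K$, since it will be used again later.

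\begin{lemma}\label{compare}
Let $H$ and $K$ be locally absolutely continuous on $\R$, with $H$ strictly increasing and $K'=cH'$. Suppose $c$ is continuous and quasi-convex and attains its minimum at $x_*$. Let $Y$ and $S_\alpha$, $0\le\alpha\le1$, be random variables at which $H$ and $K$ are integrable, and write $Q_\alpha=Q_{S_\alpha}$. Assume that
\begin{enumerate}[label=(\roman*)]
\item $EH(S_\alpha)=EH(Y)$ for all $\alpha$, and $\alpha\mapsto H\circ Q_\alpha$ is continuous in $L^1(0,1)$;
\item $Q_Y-Q_\alpha$ is quasi-convex for all $\alpha$, nonincreasing for $\alpha=0$, and nondecreasing for $\alpha=1$.
\end{enumerate}
Then $EK(S_\alpha)\le EK(Y)$ for some $\alpha$.
\end{lemma}

\begin{proof}
Let $F$ and $F_\alpha$ be the distribution functions of $Y$ and $S_\alpha$, and define
\[
B_\alpha(z):=E\big(H(Y)-H(z)\big)_+-E\big(H(S_\alpha)-H(z)\big)_+=\int_z^\infty(F_\alpha-F)H'.
\]
By (i), the last integral vanishes for $z=-\infty$, and also
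\[
B_\alpha(z)=E\big(H(z)-H(Y)\big)_+-E\big(H(z)-H(S_\alpha)\big)_+.
\]

There are no $z<z'$ with $B_\alpha(z)>0>B_\alpha(z')$. Otherwise $F_\alpha-F$ would take the signs $-,+,-$ at some points $x_1<x_2<x_3$. Choose $u_j$ strictly between $F(x_j)$ and $F_\alpha(x_j)$. Then $u_1<u_2<u_3$, and $Q_Y-Q_\alpha$ takes the signs $-,+,-$ at these points, contrary to (ii). The same argument with two points shows that $B_0\le0$ and $B_1\ge0$ everywhere.

It follows that the sets
\[
\{\alpha:B_\alpha\le0\text{ on }(-\infty,x_*]\}\qquad\text{and}\qquad\{\alpha:B_\alpha\ge0\text{ on }[x_*,\infty)\}
\]
are non-empty and cover $[0,1]$. They are closed by (i), so some $\alpha$ belongs to both. Integrating $K'=cH'$ gives
\begin{align*}
K(x)={}&K(x_*)+c(x_*)\big(H(x)-H(x_*)\big)\\
&+\int_{x_*}^\infty\big(H(x)-H(z)\big)_+\,|dc|(z)-\int_{-\infty}^{x_*}\big(H(z)-H(x)\big)_+\,|dc|(z).
\end{align*}
As functions of $x$, the two integrals vanish on complementary half-lines, so each is integrable at $Y$ and at $S_\alpha$. By Tonelli's theorem,
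\[
EK(Y)-EK(S_\alpha)=\int_{x_*}^\infty B_\alpha\,|dc|-\int_{-\infty}^{x_*}B_\alpha\,|dc|\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{replace}
Let $W$ and $Y$ be independent and log-concave, with $Y$ strongly right-skewed. Fix $q>0$, and suppose the function $c$ in \eqref{HKc} is quasi-convex. Then there is a symmetric log-concave $S$, independent of $W$, such that
\[
Eh(W+S)=Eh(W+Y),\qquad E\ell(W+S)\le E\ell(W+Y),\qquad\frac1{24}\le\frac{\Var S}{\Var Y}\le6.
\]
\end{lemma}

\begin{proof}
Let $I$ be the concave function associated with $Y$ by (L2). For $0<u\le1/2$, put
\[
I_0(u)=I(1-u),\qquad I_1(u)=\sup_{v\le u}I(v),\qquad I_\alpha=(1-\alpha)I_0+\alpha I_1,
\]
and extend these functions by $I_\alpha(1-u)=I_\alpha(u)$. By \eqref{Icond}, $I_0(u)=\min\{I(u),I(1-u)\}$. This function is concave and symmetric, hence nondecreasing on $(0,1/2]$. The function $I_1$ is also concave and nondecreasing on $(0,1/2]$. So every $I_\alpha$ is positive, concave and symmetric on $(0,1)$, and $I_0\le I\le I_1$ there.

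By (L2),
\[
Q_\alpha(u):=d_\alpha+\int_{1/2}^u\frac{dv}{I_\alpha(v)}
\]
is the quantile function of a symmetric log-concave variable $S_\alpha$. The function $H$ in \eqref{HKc} is an increasing bijection of $\R$ with polynomial growth, so a unique $d_\alpha$ gives $EH(S_\alpha)=EH(Y)$. Since $I_\alpha\ge I_0$, dominated convergence shows that $d_\alpha$ is continuous in $\alpha$ and that condition (i) of Lemma \ref{compare} holds.

For condition (ii), note that $(Q_Y-Q_\alpha)'$ has the sign of $I_\alpha-I$. This settles $\alpha=0$ and $\alpha=1$. In general, choose $u_0\in[0,1/2]$ so that $I$ is nondecreasing on $(0,u_0)$ and nonincreasing on $(u_0,1/2]$. On $(0,u_0)$ we have $I_\alpha\le I_1=I$. On $(u_0,1/2]$ the difference $I_\alpha-I$ is nondecreasing. On $[1/2,1)$ we have $I_\alpha\ge I_0=I$. Hence $Q_Y-Q_\alpha$ is quasi-convex, and Lemma \ref{compare} provides $S=S_\alpha$.

Finally, concavity gives $I(1/2)\le I_\alpha(1/2)\le\sup I\le2I(1/2)$, and the variance bounds follow from (L3).
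\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\delta>0$ and $p\ge3/2$. Let $\Sigma_0=\delta N+X_1+\dots+X_n$, and translate $X_1$ so that $Eh(\Sigma_0)=0$. We construct
\[
\Sigma_i=\delta N+S_1+\dots+S_i+X_{i+1}+\dots+X_n
\]
by applying Lemma \ref{replace} successively with $Y=X_i$ and $W=\Sigma_{i-1}-X_i$. Each $S_j$ is log-concave, so Proposition \ref{key} applies to $W$ at every step. Thus $Eh(\Sigma_n)=0$ and $E\ell(\Sigma_n)\le E\ell(\Sigma_0)$.

The variable $\Sigma_n$ is symmetric, and $Eh(\Sigma_n)=0$ forces its center to be $0$. Hence $E\ell(\Sigma_0)\ge E\ell(\Sigma_n)=0$. By Lemma \ref{basic}(b), the $p$-mean of $\delta N+X_1+\dots+X_n$ is nondecreasing on $[3/2,\infty)$. Let $\delta\downarrow0$ and use Lemma \ref{basic}(a). Strictness follows from parts (c) and (d) of that lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
As $x\to0$,
\[
Eh(U+x)=\frac{(1+x)^p-(1-x)^p}{2p}=x+\frac{(p-1)(p-2)}6\,x^3+O(x^5).
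\]
The $p$-mean $\nu$ of $U+\epsilon Y$ lies in the range of $\epsilon Y$. Substituting $x=\epsilon Y-\nu$ and taking expectations gives
\[
\nu=\frac{(p-1)(p-2)}6\,E(\epsilon Y-\nu)^3+O(\epsilon^5).
\]
This shows first that $\nu=O(\epsilon^3)$, and then the stated expansion. The last assertion holds because $EY^3>0$ and $(p-1)(p-2)$ is strictly decreasing on $[1,3/2]$.
\end{proof}

\subsection{Proofs of results for Section \ref{Ss:many}}

We need a substitute for Proposition \ref{key} that holds uniformly as $q\downarrow0$.

\begin{lemma}\label{nearnormal}
There is a universal $\varepsilon_1>0$ with the following property. If $W$ is a finite sum of independent log-concave variables, each of variance at most $\varepsilon_1\Var W$, then the function $c$ in \eqref{HKc} is quasi-convex for every $0<q\le1/2$.
\end{lemma}

\begin{proof}
By \eqref{scaling}, we may assume that the summands are centered and $\Var W=1$. We take $\varepsilon_1\le1/10$. Below, $C$ and all implied constants are universal.

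\emph{Step 1: regularity.} Divide the summands into five blocks, each of variance at least $1/10$, and let $f_1,\dots,f_5$ be the densities of the block sums. By (L4), $f_i(x)\le Ce^{-|x|/C}$. Since $f_i$ is unimodal, its distributional derivative satisfies $\int e^{|x|/C}|df_i|\le C$ after enlarging $C$. In $f=f_1*\dots*f_5$, place at most one derivative on each of the first four factors. This shows that $f\in C^3$, that $f'''$ is Lipschitz, and that
\begin{equation}\label{derivs}
|f^{(j)}(x)|\le Ce^{-|x|/C},\qquad0\le j\le4,
\end{equation}
almost everywhere when $j=4$. Since $f(0)\ge1/8$, log-concavity also gives universal constants $\theta_0,x_0>0$ such that $f'\ge\theta_0f$ on $(-\infty,-x_0]$.

\emph{Step 2: large $|x|$.} We show that $c'(x)>0$ for $x\ge x_1$, with $x_1$ universal. Fix a large $x$ and put
\[
g(t):=\frac{\ell'(t)-c(x)h'(t)}q=|t|^{q-1}\big(\log|t/x|+b\big),\qquad b:=\log x+\frac1q-c(x).
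\]
Then $\int g(t)f(t-x)\,dt=0$. Hence, for every $\theta$,
\begin{equation}\label{cprime}
\frac{H'(x)c'(x)}q=\int_\R gu_\theta,\qquad u_\theta(t):=\theta f(t-x)-f'(t-x).
\end{equation}
Note that $\int u_\theta=\theta$ and $\int(t-x)u_\theta(t)\,dt=1$. For $|t|\ge x/3$, we have
\[
x^{1-q}g(t)=b+\big(1-(1-q)b\big)\frac{t-x}x+O\Big((1+|b|)\frac{(t-x)^2}{x^2}\Big).
\]
Together with \eqref{derivs}, this gives, for $\theta\ge\theta_0$,
\begin{align}
x^{1-q}\int_{|t|\ge x/3}g(t)f(t-x)\,dt&=b+O\big((1+|b|)x^{-2}\big),\label{far1}\\
x^{1-q}\int_{|t|\ge x/3}gu_\theta&=b\Big(\theta-\frac{1-q}x\Big)+\frac1x+O\big(\theta(1+|b|)x^{-2}\big).\label{far2}
\end{align}

Suppose first that $b\le1$. Then $g\le0$ on $\{|t|<x/3\}$. The left side of \eqref{far1} is therefore nonnegative, which gives $b\ge-Cx^{-2}$. Take $\theta=\theta_0$. Then $u_\theta\le0$ on $\{|t|<x/3\}$, so this region contributes a nonnegative amount to \eqref{cprime}. The expression \eqref{far2} is at least $1/x-Cx^{-2}>0$.

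Suppose now that $b>1$. Choose $\theta\ge\theta_0$ with $u_\theta(0)=0$. If $f(-x)=0$, then also $f'(-x)=0$ and any $\theta$ will do. By \eqref{derivs}, $|u_\theta(t)|\le C\theta|t|e^{-x/C}$ for $|t|<x/3$. Hence
\[
x^{1-q}\int_{|t|<x/3}|gu_\theta|\le C\theta b\,x^2e^{-x/C},
\]
while \eqref{far2} equals $\theta b(1+O(1/x))$. Again \eqref{cprime} is positive.

Applying the same argument to $-W$ gives $c'(x)<0$ for $x\le-x_1$.

\emph{Step 3: bounded $x$.} The formulas
\[
H'(x)=-\int h_q(t)f'(t-x)\,dt,\qquad K'(x)=-\int\ell_q(t)f'(t-x)\,dt
\]
extend continuously to $q=0$, where $H'(x)=2f(-x)$. Suppose the lemma is false. Then there are counterexamples $(W_j,q_j)$ in which the largest variance of a summand tends to $0$ and $q_j\to q\in[0,1/2]$. By (L4) and Lyapunov's central limit theorem, $W_j\to N$ in distribution. By \eqref{derivs} and the Arzel\`a--Ascoli theorem, the densities converge locally uniformly together with three derivatives. Dominated convergence now shows that the functions $c_j$ converge in $C^2[-x_1,x_1]$ to the function $c_*$ associated with $(N,q)$.

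For $W=N$, expanding $e^{tx}$ in a power series gives
\[
H'(x)=H'(0)\,e^{-x^2/2}\sum_{m\ge0}a_m(q)x^{2m},\qquad a_m(q)=\frac{q(q+2)\cdots(q+2m-2)}{(2m)!},
\]
with $a_0=1$. Since $K'=\partial_qH'$,
\[
c_*(x)-c_*(0)=\frac{\sum_ma_m'(q)x^{2m}}{\sum_ma_m(q)x^{2m}}=\frac{x^2}2+O(x^4).
\]
Let $x\neq0$. If $q>0$, then $xc_*'(x)$ is the covariance of the strictly increasing sequences $2m$ and $a_m'/a_m$ under weights proportional to $a_mx^{2m}$. If $q=0$, the denominator is $1$ and $a_m'(0)>0$ for $m\ge1$. In both cases $xc_*'(x)>0$, and $c_*''(0)=1$.

For large $j$, it follows that $c_j''>0$ on a fixed neighborhood of $0$ and that $xc_j'(x)>0$ on the rest of $[-x_1,x_1]$. By Step 2, $c_j$ is quasi-convex on $\R$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
Take $\varepsilon_0=\varepsilon_1/300$, and let $\sigma^2=\sum_i\Var X_i$. For $1<p\le3/2$, repeat the proof of Theorem \ref{main} with $\delta=0$. By the variance bounds in Lemma \ref{replace}, at every step each summand of $W$ has variance at most $6\varepsilon_0\sigma^2$, while $\Var W\ge(1-\varepsilon_0)\sigma^2/24$. So Lemma \ref{nearnormal} applies in place of Proposition \ref{key}, and $\nu_p$ is nondecreasing on $(1,3/2]$. Theorem \ref{main} and Lemma \ref{basic} complete the proof.
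\end{proof}

\subsection{Proofs of results for Section \ref{Ss:convex}}

\begin{proof}[Proof of Theorem \ref{convex}]
Suppose first that $\phi$ has Lipschitz constant $M$. Let $q'=p'-1$. We apply Lemma \ref{compare} with $H=h_q$, $K=h_{q'}$, $c(x)=(q'/q)|x|^{q'-q}$, and
\[
Y=\phi(X)-\nu_p^{\phi(X)},\qquad S_\alpha=(1-\alpha)M\big(X-\nu_p^X\big).
\]
Condition (i) holds with all expectations equal to zero. The difference $Q_Y-Q_\alpha$ is a convex function of $Q_X$. That function is nonincreasing for $\alpha=0$ and nondecreasing for $\alpha=1$, which gives (ii). The assumption $\nu_p^X\le\nu_{p'}^X$ implies $EK(S_\alpha)\ge0$ for all $\alpha$. Hence $EK(Y)\ge0$, which is the desired inequality.

In general, replace $\phi$ to the right of a point $b$ by a supporting line at $b$. The resulting function is convex, strictly increasing and Lipschitz. Let $b$ increase from some $b_0$ to the right endpoint of the interval. These functions converge to $\phi$ and are dominated by $|\phi|+|\phi(b_0)|$, so Lemma \ref{basic}(a) applies.

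Finally, suppose $\nu^X_p$ is strictly increasing on $P$ and $\nu_p^{\phi(X)}$ is not. By Lemma \ref{basic}(c), $\phi(X)$ is symmetric. But $-X$ is an increasing convex function of $-\phi(X)$. The first part then shows that $\nu_p^{-X}=-\nu_p^X$ is nondecreasing on $P$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{products}]
Let $X=\log Y$. It has exponential tails, so $\D_Y$ has non-empty interior. If $X$ is not symmetric, combine Theorem \ref{main} or Theorem \ref{many} with Theorem \ref{convex} for $\phi=\exp$. If $X$ is symmetric, Theorem \ref{convex} shows that $\nu^Y_p$ is nondecreasing. In that case $Q_Y(u)Q_Y(1-u)=Q_Y(1/2)^2$, so $Q_Y(u)+Q_Y(1-u)>2Q_Y(1/2)$ for $u\ne1/2$. Thus $Y$ is not symmetric, and Lemma \ref{basic}(c) applies. The endpoint $p=1$ is covered by continuity.
\end{proof}

\subsection{Proofs of results for Section \ref{Ss:monotone}}

By Khinchin's representation, $Y_i=l_i+U_iZ_i$ in distribution, where $l_i$ is a constant, $U_i$ is uniform on $[0,1]$, and $Z_i>0$ is independent of $U_i$. If $X$ were symmetric, it would be bounded, since it is bounded below. Lemma \ref{basic}(d) would then make every $Y_i$ symmetric, hence uniform. So, by Lemma \ref{basic}(c), we only need to show that $\nu_p$ is nondecreasing.

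Approximate each $Z_i$ by positive variables that take finitely many values and are bounded by $Z_i+1$. By Lemma \ref{basic}(a), we may assume that each $Y_i$ has a step density with finitely many steps. By continuity, we may also omit the endpoints $p=3/2$ and $p=3$.

\begin{proof}[Proof of Theorem \ref{monotone}(a)]
Fix $q>1/2$.

\emph{Step 1: one uniform summand.} Suppose $Y_2$ is uniform, and define $H,K,c$ by \eqref{HKc} with $W=Y_2+\delta N$. The function $Q_{Y_1}$ is convex and has a finite Lipschitz constant $M$. By Proposition \ref{key}, Lemma \ref{compare} applies to $Y_1$ and $Q_\alpha(u)=d_\alpha+(1-\alpha)Mu$, where $d_\alpha$ is chosen to satisfy (i). Each $W+S_\alpha$ is symmetric. As in the proof of Theorem \ref{main}, the $p$-mean of $Y_1+Y_2$ is nondecreasing on $[3/2,\infty)$.

\emph{Step 2: an elementary inequality.} Let
\[
G(t):=\int_1^{|t|}\ell=\frac{v\log v-v+1}{p^2},\qquad v=|t|^p,
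\]
so that $G'=\ell$. Define $\Theta$ on $[0,\infty)$ by $\Theta(G(y))=\ell(y)$ for $y\ge1$. It is concave, because $\ell'(y)/\ell(y)=(q+1/\log y)/y$ is decreasing for $y>1$. We claim that
\begin{equation}\label{Theta}
\ell(t)\le\Theta(G(t)),\qquad t\in\R.
\end{equation}
Only $-1<t<0$ needs proof. Choose $y>1$ with $G(y)=G(t)$, and put $w_1=p\log|t|$, $w_2=p\log y$ and $s=w_2-w_1>0$. The equation $e^{w_1}(1-w_1)=e^{w_2}(1-w_2)$ gives
\[
-w_1=\frac{se^s-e^s+1}{e^s-1},\qquad w_2=\frac{e^s-1-s}{e^s-1}.
\]
The claim is that $-w_1\le e^{sq/p}w_2$. Since $q/p\ge1/3$, it suffices to show that
\[
se^s-e^s+1\le e^{s/3}(e^s-1-s).
\]
Comparing Taylor coefficients, this follows from $(m-1)3^m+3m+1\le4^m$ for $m\ge1$. That is an equality for $m\le4$, and it follows by induction for larger $m$.

\emph{Step 3: a monotone ratio.} From now on, let $H(x)=Eh(Y_1+x)$ and $K(x)=E\ell(Y_1+x)$, and let $x_0$ be the zero of $H$. We show that $K/H$ is nonincreasing on $(-\infty,x_0)$.

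Fix $x<x_0$, and put $\gamma=K(x)/H(x)$ and $V=-e^{-\gamma}(Y_1+x)$. By \eqref{scaling}, $Eh(V)>0$ and $E\ell(V)=0$, and we must show that $E\ell'(V)\ge0$. The density of $V$ is a nondecreasing step function up to its right endpoint $b$, and $b>0$ because $Eh(V)>0$. So there are a constant $C>0$ and a finitely-valued variable $T<b$ such that
\[
Eg'(V)=C\big(g(b)-Eg(T)\big)
\]
for all locally absolutely continuous $g$. Our two conditions become $b^p>E|T|^p$ and $G(b)=EG(T)$. As a function of $v$, $G$ is convex, and it is strictly decreasing on $[0,1]$. Jensen's inequality therefore forces $b>1$. By \eqref{Theta} and concavity,
\[
E\ell(T)\le\Theta\big(EG(T)\big)=\ell(b),
\]
which says that $E\ell'(V)\ge0$.

\emph{Step 4: mixing.} Translate the summands so that $Y_2=U_2Z_2$ and $EH(Y_2)=0$. Then $x_0>0$. Put $\Lambda=K-\frac{K(0)}{H(0)}H$. By Step 3, $\Lambda\le0$ on $(-\infty,0]$ and $\Lambda\ge0$ on $[0,x_0]$. Hence the oriented integral $\int_0^a\Lambda$ is nonnegative for all $a\le x_0$.

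Given $z>x_0$, choose $a<x_0$ with $\int_a^zH=0$. The sum of $Y_1$ and an independent uniform variable on $[a,z]$ has $p$-mean zero. Step 1 and Lemma \ref{basic}(b) give $\int_a^z\Lambda=\int_a^zK\ge0$. Thus $\int_0^z\Lambda\ge0$ for every $z>0$. Conditioning on $Z_2$ yields $E\ell(Y_1+Y_2)=E\Lambda(Y_2)\ge0$, and Lemma \ref{basic}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{monotone}(b)]
We may assume that all $l_i=0$. For $W=\delta N+Y_1+\dots+Y_j$, put
\[
A(y)=\tfrac12E(y-W)_+^2,\qquad B(x)=\tfrac12E(W-x)_+^2.
\]
These are real-analytic bijections from $\R$ to $(0,\infty)$, with $A'>0>B'$. We prove by induction on $j$ that
\begin{equation}\label{steep}
A(y)=B(x)\quad\Longrightarrow\quad A'(y)+B'(x)\ge0.
\end{equation}
For $j=0$, equality holds by symmetry.

The function $A''$ is the distribution function of $W$. Each summand has a log-concave distribution function, and this property is preserved by independent summation. (This is the closure theorem for increasing hazard rates \cite{BMP}, applied to the negatives of the summands.) So $A''$ is log-concave, and by (L1) so is $A'$. It follows that $A''/A'$ is decreasing, strictly so by analyticity, and that $A'''/A'=(A'''/A'')(A''/A')$ is nonincreasing. In other words, \emph{$A''$ is a concave function of $A$}.

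Assume \eqref{steep}, write $Y=Y_{j+1}=UZ$, and suppose that $EA(y-Y)=EB(x-Y)$. We must show that
\[
\Delta:=E\big[A'(y-Y)+B'(x-Y)\big]\ge0.
\]
Since $Y>0$, we have $A(y)>B(x)$. Define $\tau<y$ and a function $\sigma$ by
\[
A(\tau)=B(x),\qquad A(\tau+\sigma(s))=B(x-s).
\]
Then $\sigma(0)=0$, and $0<\sigma'\le1$ by \eqref{steep}. Set
\[
\psi:=A'-\lambda\big(A-A(\tau)\big),\qquad\lambda:=\frac{A'(y)-A'(\tau)}{A(y)-A(\tau)}>0.
\]
Since $\psi'=A'(A''/A'-\lambda)$ and $\psi(\tau)=\psi(y)>0$, the function $\psi$ strictly increases and then strictly decreases. It is positive on $(-\infty,y]$ and tends to $-\infty$ at $+\infty$. Using $EA(y-Y)=EA(\tau+\sigma(Y))$ and $\sigma'\le1$, we obtain
\[
\Delta\ge E\big[\psi(y-Y)-\psi(\tau+\sigma(Y))\sigma'(Y)\big].
\]
Conditionally on $Z=z$, the right side equals
\[
\frac1z\int_0^z\psi(y-s)\,ds-\frac1z\int_0^{\sigma(z)}\psi(\tau+s)\,ds\ \ge\ \frac1z\int_0^{\sigma(z)}\chi(s)\,ds,
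\]
where $\chi(s):=\psi(y-s)-\psi(\tau+s)$. It remains to show that $\int_0^r\chi\ge0$ for all $r\ge0$.

Suppose $s<t$ and $\psi(s)=\psi(t)$. Then $\lambda=(A'(t)-A'(s))/(A(t)-A(s))$, and so
\[
\psi'(s)+\psi'(t)=A''(s)+A''(t)-\frac2{A(t)-A(s)}\int_s^tA''\,dA\le0,
\]
because $A''$ is a concave function of $A$. Therefore the midpoint of the interval $\{\psi\ge v\}$ is a nondecreasing function of the level $v\in(\psi(-\infty),\max\psi)$. At the level $\psi(\tau)$, this midpoint is $\tau+w$, where $w=(y-\tau)/2$. The higher levels give $\chi\ge0$ on $[0,w]$. The lower levels give $\psi(\tau-s)\ge\psi(y+s)$ for $s\ge0$, that is, $\chi\ge0$ on $[2w,\infty)$. Since $\chi(2w-s)=-\chi(s)$, we conclude that $\int_0^r\chi\ge0$ for all $r\ge0$. This completes the induction.

Now take $j=n$, fix $p>3$, and let $a=\nu_p^W$. By \eqref{steep}, the function $t\mapsto A^{-1}(B(a+t))-a+t$ is nondecreasing. Hence $g(t):=B(a+t)-A(a-t)$ changes sign at most once, from negative to positive. For every $r>2$,
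\[
Eh_r(W-a)=r(r-1)(r-2)\int_0^\infty t^{r-3}g(t)\,dt.
\]
This vanishes at $r=p-1$, so by \eqref{cross} it is nonnegative for $r>p-1$. Thus $\nu_{p'}^W\ge\nu_p^W$ for $p'>p$. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\section{Discussion}

The criteria of \cite{K,KNPW} compare a density with its reflection. Our proof of Theorem \ref{main} instead compares one summand with a symmetric variable, chosen separately for each $p$. The other summands enter only through the function $c$ in \eqref{HKc}. This is why no formula for the density of the sum is needed, and why the argument can detect a threshold in $p$. The coefficient $2q-1=2p-3$ in \eqref{elementary} is also the derivative of the polynomial $(p-1)(p-2)$ in Proposition \ref{sharp}.

\subsection{Monotone densities}

We do not know whether the exponent $3$ in Theorem \ref{monotone}(b) can be lowered to $3/2$. We have proved this only for two summands, or for any number of log-concave summands. For the decreasing linear densities singled out in \cite{KNPW}, our results give monotonicity on $[3/2,\infty)$ in all cases, and on $[1,\infty)$ under \eqref{balanced}.

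\subsection{The universal constant and the mode}

The constant $\varepsilon_0$ comes from a compactness argument and is not explicit. It would be interesting to find the smallest $n_0$ that works for identically distributed summands. Our proofs also leave open whether, under \eqref{balanced}, the mode of the sum lies below its median.

\end{document}
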